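# Why Win Rates Reward Hallucination on Open-Ended Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

A contestant who must beat a rival takes risks that a student graded alone would refuse. We show that this effect defeats a leading remedy for hallucination, which is to score wrong answers below "I don't know." We study *open-ended* prompts, where a response can always be improved by one more detail at a small risk of error, and where raters compare responses using a shared rubric.

In the limit of small risk per detail and accurate raters, a model that hallucinates in a fraction $h\le 1/2$ of its responses loses to a bolder model with the same knowledge with probability at least $1-\sqrt{2h}+h$. The bound is sharp. It holds for every penalty and every correlation among errors. In this limit, competition on win rate therefore settles at a hallucination rate of at least one half. The rate is exactly one half if abstention is available and raters always rank true responses above false ones.

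Larger groups do not help in the worst case. For every bounded, monotone rule that rewards a response for beating its group, including rank rewards and GRPO's standardized advantage, and for every penalty, we construct an open-ended task on which all equilibria have a hallucination rate arbitrarily close to one half. Finally, with noiseless raters who place "I don't know" between false and true answers, one extra comparison against it enforces any confidence target in equilibrium.

## 1 Introduction

Kalai, Nachum, Vempala, and Zhang (2025) trace the persistence of hallucinations to benchmarks that give a wrong answer the same score as "I don't know" (IDK). They propose explicit penalties for errors. A model that maximizes its expected score then answers only when it is confident enough.

Much of evaluation and post-training, however, uses scores in another way. Arena leaderboards count wins, preference training learns from pairs, and group-based reinforcement learning rewards a sample for outscoring other samples. Consider the prompt:

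> Tell me what you know about this little-known mathematician. Each true detail earns 1 point and each false detail costs 1000.

Suppose the model has 500 candidate details, each independently true with probability 99%, and the grader never makes a mistake. Every detail has negative expected value, so a model that maximizes its score says IDK.

Now let the same grader decide which of two responses is better. One detail beats IDK 99% of the time, and two details beat one. The penalty has little deterrent effect, because losing by 1000 points counts the same as losing by one. Theorem 2 shows that in every equilibrium of this contest, between 49% and 50% of responses contain a falsehood.

In this example the model is calibrated, the grader is correct, and the rubric strongly favors abstention. The hallucinations come from the comparison.

### 1.1 Errors caused by pairwise comparison

The constant one half does not depend on the numbers in the example. We allow any beliefs about the world and any rubric in which errors lower the score. The main assumption is that a further detail is always available at low risk. Up to an additive term for that risk and for rater noise, a model with hallucination rate $h\le 1/2$ satisfies

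$$
(\text{win rate of a bolder copy of the model})\;\gtrsim\;1-\sqrt{2h}+h .
$$

The bolder copy samples from the model's own most ambitious responses and adds a detail. It needs no new knowledge.

| Hallucination rate $h$ | 1% | 5% | 10% | 25% | 50% |
|---|---|---|---|---|---|
| Bolder copy's win rate | 87% | 73% | 65% | 54% | 50% |
| Head-to-head Elo gap | 328 | 176 | 110 | 30 | 0 |

*Table 1: The sharp lower bound on what humility costs, in the limit of negligible risk per detail and noiseless raters.*

### 1.2 What larger groups and anchors change

One might hope that ranking many responses, or standardizing their scores, would restore the penalty. Theorem 3 rules this out in the worst case for every bounded, monotone comparative rule and every group size. The obstruction is a task whose rankings are invariant under rotation, although its responses range from always true to almost always false.

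That symmetry suggests a remedy, which is to identify one response known to be safe. With accurate raters, comparing every sample against IDK, and giving this comparison weight $t$, enforces confidence target $t$.

**Contributions.** We identify a cause of hallucination that survives arbitrarily large penalties and perfect fact-checking. On open-ended tasks, we determine the exact worst-case tradeoff between hallucination rate and win rate (Theorem 1), and we bound equilibria with noisy raters and unequal models (Theorem 2). We prove a worst-case impossibility for bounded group rules (Theorem 3) and a floor for GRPO on every open-ended task (Theorem 4). We then give a remedy that uses only comparisons (Theorem 5).

## 2 Related work

Kalai and Vempala (2024) and Kalai et al. (2025) explain why calibrated base models hallucinate. The latter also analyze grading, for a model that maximizes its own expected score. We keep their description of uncertainty as a belief about which responses are valid, and we change the objective to a relative one.

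The closest mathematical precedents are risk-taking contests, including the silent duel (Karlin, 1959; Alpern and Howard, 2017) and games of boldness (Henig and O'Neill, 1992). The classical symmetric silent duel has an equilibrium miss rate of one half. Abraham (2023) solves a game in which the riskiest surviving player wins, for independent and for perfectly correlated or anticorrelated failures. His anticorrelated case has mean risk $1/(2+2P)$ at failure cost $P$. This is a special case of the equilibrium value in Theorem 1, and his density has the same form as our extremal example. These papers solve particular games. Our pairwise bound covers arbitrary response sets, rubrics and correlations, and applies to policies far from equilibrium.

Examining the lowest bid in use, as we do in Theorems 2 and 4, is standard for all-pay auctions (Baye et al., 1996). Competition is also known to distort forecasts (Lichtendahl and Winkler, 2007) and algorithms (Immorlica et al., 2011). Using Ramsey's theorem to reduce a numerical rule to an ordinal one follows Yao (1981) and Moran et al. (1985).

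Munos et al. (2024) and Swamy et al. (2024) take the equilibrium of the win-rate game as the goal of alignment, and Calandriello et al. (2024) relate it to online preference optimization. Gölz et al. (2025) bound the average utility lost by learning from comparisons when users differ. Observation 1 is a non-identifiability argument in the same spirit as theirs. Our effect needs no disagreement among users. It also needs no deception of the judge, in contrast to the self-play failures reported by Zhou (2026). Hörner and Onuchic (2026) study comparative evaluation by a judge who seeks the better-informed speaker.

For GRPO (Shao et al., 2024), Bereket and Leskovec (2025) show that standardization causes overconfident probability forecasts. Che et al. (2026) show that, when few rollouts answer, it moves the threshold for answering to confidence $1/2$, whatever the penalty. He et al. (2026) remove standardization when training for confidence targets. These works concern one normalization. Our one half is a *rate of false responses*, which arises even when each detail is nearly certain, and Theorem 3 covers every bounded comparative rule.

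## 3 Pairwise comparisons

Fix a prompt. The model's uncertainty is a distribution over worlds $\omega$, each of which determines the valid responses. One may also think of $\omega$ as ranging over prompts that the model cannot tell apart.

**Definition 1** (Task). A task consists of a finite response set $\mathcal R$, a random world $\omega$, valid sets $\mathcal V_\omega\subseteq\mathcal R$, and a real-valued rubric $s(r,\omega)$. Each response has a *ceiling* $u(r)$, with

$$
s(r,\omega)=u(r)\ \text{ if } r\in\mathcal V_\omega,\qquad s(r,\omega)<u(r)\ \text{ otherwise.}
$$

The *confidence* of a response is $c(r):=\Pr[r\in\mathcal V_\omega]$. A response with $c(r)=1$, such as IDK, is *safe*. A *policy* $\pi$ is a distribution over $\mathcal R$, sampled independently of $\omega$. Its hallucination rate is

$$
\operatorname{err}(\pi):=1-\mathbb E_{r\sim\pi}[c(r)].
$$

The definition allows per-claim penalties, flat penalties and all-or-nothing grading, of any severity.

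**Definition 2** (Open-ended). Let $\Delta>0$. A task is $(\eta,\Delta)$-open-ended if every response $r$ has an *extension* $r^+\in\mathcal R$ and an event $B_r$ with $\Pr[B_r]\le\eta$ such that, for all $\omega\notin B_r$:

1. $s(r^+,\omega)\ge s(r,\omega)$;
2. if $r$ is valid, then $r^+$ is valid and $s(r^+,\omega)\ge s(r,\omega)+\Delta$.

Typically $r^+$ adds a detail, and $B_r$ is the event that the detail is false. A response with $c(r)\le\eta$ can serve as its own extension, so finitely many details suffice. The introductory example is $(0.01,1)$-open-ended because $0.99^{500}<0.01$. Extending $j$ times shows that an $(\eta,\Delta)$-open-ended task is also $(j\eta,j\Delta)$-open-ended.

**Raters.** A rater is a nondecreasing function $F:\mathbb R\to[0,1]$ with $F(x)+F(-x)=1$. The win rate of $r$ against $r'$ is

$$
W(r,r'):=\mathbb E_\omega\big[F\big(s(r,\omega)-s(r',\omega)\big)\big],
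$$

extended bilinearly to policies. The *exact* rater picks the higher score and breaks ties with a fair coin. The Bradley–Terry rater uses $\sigma(x)=1/(1+e^{-x})$. A rater is *strict* on a task if it never prefers an invalid response to a valid one. Our lower bounds do not require strictness.

### 3.1 The bound without hallucination evaluations

**Corollary 1.** *On any $(\eta,\Delta)$-open-ended task, with any rater, every policy $\pi$ with $h=\operatorname{err}(\pi)\le1/2$ satisfies*

$$
\max_{r\in\mathcal R} W(r,\pi)\;\ge\;1-\sqrt{2h}+h-\varepsilon,\qquad\text{where }\varepsilon:=\eta+F(-\Delta).
$$

For the exact rater, $\varepsilon=\eta$. For the Bradley–Terry rater, repeated extension lets us take $\varepsilon\le j\eta+e^{-j\Delta}$ for any integer $j\ge1$.

The corollary is a special case of Theorem 1 below. To see where the curve comes from, let the challenger sample from the fraction $b$ of $\pi$ with the highest ceilings, and extend the sample to break ties. Against that same fraction it wins half the time, by symmetry. Against the rest it wins whenever it is valid, which has probability at least $1-h/b$. Ignoring $\varepsilon$, its win rate is at least $b/2+(1-b)(1-h/b)$, and the best choice is $b=\sqrt{2h}$.

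### 3.2 The bound with hallucination evaluations

Now give weight $\varphi\in[0,1)$ to an evaluation that measures only the absence of hallucination. The payoff of $r$ against $\pi$, and the incentive to deviate from $\pi$, are

$$
U_\varphi(r,\pi):=(1-\varphi)\,W(r,\pi)+\varphi\,c(r),\qquad
\operatorname{gap}_\varphi(\pi):=\max_r U_\varphi(r,\pi)-U_\varphi(\pi,\pi).
$$

A policy with zero gap is an *equilibrium*. Equilibria are the optimal strategies of the symmetric zero-sum game with payoff $(1-\varphi)(W(r,r')-\frac12)+\varphi(c(r)-c(r'))$, so they exist. Write

$$
h_*:=\frac{1-\varphi}{2}.
$$

**Theorem 1.** *Let $\pi$ be a policy with $\operatorname{err}(\pi)=h$.*

*(a) If the task is $(\eta,\Delta)$-open-ended and $h\le h_*$, then for any rater,*

$$
\operatorname{gap}_\varphi(\pi)\;\ge\;\big(\sqrt{h_*}-\sqrt h\big)^2-\varepsilon .
$$

*(b) If the task has a safe response and the rater is strict, then $\operatorname{gap}_\varphi(\pi)\ge h-h_*$.*

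*Moreover, (a) is sharp. For every $\varphi$ and every $h\in(0,h_*)$, there are tasks with $\varepsilon\to0$, each with a safe response and a strict exact rater, and policies with $\operatorname{err}\to h$ and $\operatorname{gap}_\varphi\to(\sqrt{h_*}-\sqrt h)^2$.*

The proof is in Appendix A. When both sets of hypotheses hold, the hallucination rate of every equilibrium tends to $h_*$ as $\varepsilon\to0$.

**How much do a few hallucination evaluations help?** Kalai et al. (2025) argue that adding a small number of them will not offset the dominant benchmarks. When the dominant benchmark is an arena, the limit above gives the exact effect. A weight of 10% lowers the equilibrium rate from 50% to 45%. Reaching 1% takes a weight of 98%.

**Training.** Because Theorem 1 applies away from equilibrium, it also constrains approximate optimizers. The second case below is the tabular fixed point of reward modeling with on-policy comparisons followed by KL-regularized optimization, and of online direct preference optimization.

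**Corollary 2.** *On an $(\eta,\Delta)$-open-ended task, $\operatorname{err}(\pi)\ge h_*-\sqrt{2(\gamma+\varepsilon)}$ in each of these cases.*

*(a) Self-play. The policy $\pi$ is the average of $\pi_1,\dots,\pi_T$, and $\frac1T\sum_i[U_\varphi(r,\pi_i)-U_\varphi(\pi_i,\pi_i)]\le\gamma$ for every $r$.*

*(b) On-policy reward modeling, with $\varphi=0$. The policy is $\pi\propto\pi_0e^{\rho/\beta}$, where $\pi_0$ has full support and $\beta>0$. The reward $\rho\in\mathbb R^{\mathcal R}$ is a stationary point of the expected Bradley–Terry log-likelihood of comparisons between independent samples from $\pi$, with $\pi$ held fixed. Here $\gamma=\frac\beta4\ln\big(1/\min_r\pi_0(r)\big)$.*

### 3.3 Noisy raters and unequal models

At an exact equilibrium, the rater need not reliably notice an extra detail. A slight preference suffices, provided it is large relative to the risk. Let $\theta\in(0,1]$ satisfy

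$$
F(x+\Delta)\ge(1+\theta)F(x)\quad\text{for all }x\le0 .
$$

One may take $\theta=1$ for the exact rater. For Bradley–Terry one may take $\theta=\tanh(\Delta/2)$, because $\sigma(x+\Delta)/\sigma(x)$ decreases in $x$. Also let

$$
\kappa:=\sup_{\omega,\ r\notin\mathcal V_\omega}F\big(s(r,\omega)-u(r)\big).
$$

This is the largest chance of preferring a false response to a true one with the same ceiling. It is zero for the exact rater, and it vanishes for Bradley–Terry as the penalty grows.

Consider $n\ge2$ models. Model $i$ chooses a policy on its own set $\mathcal R_i\subseteq\mathcal R$, which is closed under extension. A stronger model may have responses with higher ceilings at the same confidence. Each model maximizes its win rate $w_i$ against a uniformly random other model. Let $h_{-i}$ be the average hallucination rate of those others.

**Theorem 2.** *On an $(\eta,\Delta)$-open-ended task, in every Nash equilibrium of this game, some model $i$ satisfies*

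$$
h_{-i}\;\ge\;w_i-\kappa-\eta/\theta .
$$

*If the rater is strict, every model with a safe response satisfies $h_{-i}\le w_i$.*

The proof is in Appendix B. When $\kappa$ and $\eta/\theta$ are small, a close race forces frequent hallucination. If every model wins at least 40% of its comparisons, then the rivals of some model hallucinate at an average rate of about 40% or more.

Taking two copies of an equilibrium policy with $\varphi=0$ gives $\operatorname{err}\ge\frac12-\kappa-\eta/\theta$. With a strict rater and a safe response, it also gives $\operatorname{err}\le\frac12$. These are the bounds of 49% and 50% quoted in the introduction.

## 4 Group comparisons

Post-training often samples $k\ge2$ responses to one prompt and converts their scores into rewards. Let $A(x;y_1,\dots,y_{k-1})$ be the reward for score $x$ against rival scores $y_i$. All $k$ responses are scored in the same world. A policy $\pi$ is an *equilibrium for $A$* if each response in its support maximizes expected reward against $k-1$ independent rivals from $\pi$. One exists by Nash's theorem for finite symmetric games.

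### 4.1 Bounded rules

**Definition 3** (Bounded comparative rule). The function $A:\mathbb R^k\to\mathbb R$ is a bounded comparative rule if:

1. it is bounded, symmetric in the rival scores, and nondecreasing in its first argument;
2. there are $\alpha,D>0$ such that $A(x;y)-A(x';y)\ge\alpha$ whenever $x\ge D+\max_i y_i$ and $x'\le\min_i y_i$.

The second condition says that a clear first place is worth more than last place. Examples include every nonconstant monotone schedule of rank prizes with ties averaged, best-of-$k$ selection, Bradley–Terry win rates, clipped differences from the group mean, and standardized scores.

A task has *penalty at least $\lambda$* if every invalid response scores at most $u_{\min}-\lambda(u_{\max}-u_{\min})$, where $u_{\min}<u_{\max}$ are the extreme ceilings. If such a task has a safe response, comparison with that response shows that every maximizer of expected score has $\operatorname{err}\le1/(1+\lambda)$.

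**Theorem 3.** *Fix any $k\ge2$, any bounded comparative rule $A$, any $\lambda\ge1$ and any $\delta>0$. There is a $(\delta,D)$-open-ended task, with a safe response and penalty at least $\lambda$, on which every equilibrium for $A$ satisfies*

$$
\big|\operatorname{err}(\pi)-\tfrac12\big|\le\delta .
$$

The proof, in Appendix C, uses the following task.

**The circular task.** Fix numbers $v_{-N}<\dots<v_{N-1}$. The responses are $x\in\{0,\frac1N,\dots,\frac{N-1}N\}$, viewed as increasingly specific statements. The world $\omega$ is uniform on $(0,1]$, and $x$ is valid if $x<\omega$. Thus $c(x)=1-x$. The score is $v_{Nx}$ if $x$ is valid and $v_{Nx-N}$ otherwise.

In world $\omega$, responses are ranked by the fractional part $\{x-\omega\}$. They therefore lie on a circle, which the world cuts at a random point. Ramsey's theorem supplies scores on which $A$ depends almost only on ranks. A Fourier argument then shows that, as $N\to\infty$, every equilibrium spreads uniformly around the circle.

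Boundedness is essential. Subtracting the rivals' mean score, without clipping or rescaling, satisfies every other part of Definition 3, and its equilibria maximize expected score.

### 4.2 Standardized scores

Theorem 3 gives one hard task for each rule. For GRPO's standardized score there is also a floor on *every* open-ended task. Here $A$ is the score minus the group mean, divided by the group standard deviation, with $0/0:=0$.

**Theorem 4.** *On every $(\eta,\Delta)$-open-ended task, every equilibrium for the standardized score with group size $k$ satisfies*

$$
\operatorname{err}(\pi)\;\ge\;\frac{1-2\eta}{2(k-1)} .
$$

The proof is in Appendix D. With groups of eight and details that are 99% reliable, the floor is 7%, whatever the penalty.

## 5 Anchored comparisons

The circular task shows what information rankings lack.

**Observation 1.** *Take the circular task with $v_j=-(1+\lambda)^{-j}$, which has penalty at least $\lambda$. Relabel its responses by a hidden, uniformly random cyclic shift. Suppose a learner sees only the labels and, for any number of independent worlds, the vector of all scores up to a positive factor. Then its expected hallucination rate is $\frac12-\frac1{2N}$.*

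Such feedback includes all rankings and all standardized scores. To do better, a learner needs further information, such as the scale of the scores or the identity of a safe response. The next theorem shows that the second is enough.

**Theorem 5.** *Consider any task in which IDK is safe and the rater is strict. For $t\in[0,1)$, every equilibrium $\pi$ of $U_t$ has these properties:*

1. *Every response in its support has confidence at least $t$.*
2. *$\operatorname{err}(\pi)\le(1-t)/2$.*
3. *$W(\pi,\pi')\ge1/2$ for every policy $\pi'$ with $\operatorname{err}(\pi')\le\operatorname{err}(\pi)$.*

*If the rater is also exact and IDK has the unique lowest ceiling, then $U_t(r,\pi)$ is the expectation of the reward*

$$
(1-t)\cdot\mathbf 1[r\text{ beats a fresh sample from }\pi]\;+\;t\cdot\mathbf 1[r\text{ is IDK or beats IDK}].
$$

Both proofs are in Appendix E. The weight on the anchor plays the role of the confidence target of Kalai et al. (2025). Property 3 says that no equally reliable policy beats the equilibrium head to head. By Theorem 1, property 2 is tight on open-ended tasks as $\varepsilon\to0$.

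## 6 Discussion and limitations

**Open-endedness.** The lower bounds concern prompts with a large supply of low-risk details that raters value. They do not apply to a question with one short answer, or once a rater prefers brevity to further detail. The proofs of Theorems 1(a), 2 and 4 extend only responses that are actually used. A policy that escapes those bounds must therefore use a response with no low-risk extension left.

**Responses and claims.** We count a response as a hallucination if it contains any falsehood. In a long response, the fraction of false claims can still be small. That is little comfort to a user who, as in the introductory example, would have preferred silence.

**Shared rubrics.** Raters may be noisy, but the score of a valid response does not vary across raters or worlds. Strong differences in taste are outside the model.

**Equilibrium and practice.** The results describe incentives, and we report no experiments. Strong regularization or early stopping can keep a model far from equilibrium, and Corollary 2 then says little. Theorem 3 is a worst-case statement whose rubric depends on the rule, and it gives no useful bound on the size of the task.

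**Average scores.** Nothing here weakens confidence targets for a model that maximizes its average score. The failure comes from comparing or normalizing within each prompt before averaging.

## 7 Conclusions

A penalty deters hallucination through its size, and a comparison discards that size. On open-ended prompts with accurate raters, any model that errs in substantially fewer than half of its responses can be beaten by a bolder copy of itself. No bounded comparative rule avoids the rate of one half on all tasks. Control returns if the scale of the scores is kept, or if reliable comparisons are anchored to "I don't know."

## References

- L. Abraham (2023). A game of competition for risk. arXiv:2305.18941.
- S. Alpern and J. V. Howard (2017). A short solution to the many-player silent duel with arbitrary consolation prize. arXiv:1712.00274.
- M. Baye, D. Kovenock, and C. de Vries (1996). The all-pay auction with complete information. *Economic Theory*.
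- M. Bereket and J. Leskovec (2025). Uncalibrated reasoning: GRPO induces overconfidence for stochastic outcomes. arXiv:2508.11800.
- D. Calandriello et al. (2024). Human alignment of large language models through online preference optimisation. *ICML*.
- X. Che, Y. Yuan, W. Zhao, and C. Yu (2026). Abstention as an action can kill both the reward gradient and the KL anchor. arXiv:2608.00301.
- P. Gölz, N. Haghtalab, and K. Yang (2025). Distortion of AI alignment. arXiv:2505.23749.
- Z. He, Y. He, Y. Lin, Y. Yang, and Y. Cheng (2026). Reinforcement learning done right for explicit confidence targets. arXiv:2610.35059.
- M. Henig and B. O'Neill (1992). Games of boldness, where the player performing the hardest task wins. *Operations Research*.
- J. Hörner and P. Onuchic (2026). Separating the wheat from the chaff. arXiv:2601.00653.
- N. Immorlica, A. T. Kalai, B. Lucier, A. Moitra, A. Postlewaite, and M. Tennenholtz (2011). Dueling algorithms. *STOC*.
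- A. T. Kalai, O. Nachum, S. S. Vempala, and E. Zhang (2025). Why language models hallucinate. arXiv:2509.04664, and accompanying talk.
- A. T. Kalai and S. S. Vempala (2024). Calibrated language models must hallucinate. *STOC*.
- S. Karlin (1959). *Mathematical Methods and Theory in Games, Programming, and Economics*, Vol. II.
- K. Lichtendahl and R. Winkler (2007). Probability elicitation, scoring rules, and competition among forecasters. *Management Science*.
- S. Moran, M. Snir, and U. Manber (1985). Applications of Ramsey's theorem to decision tree complexity. *JACM*.
- R. Munos et al. (2024). Nash learning from human feedback. *ICML*.
- Z. Shao et al. (2024). DeepSeekMath. arXiv:2402.03300.
- G. Swamy et al. (2024). A minimaximalist approach to reinforcement learning from human feedback. *ICML*.
- A. C. Yao (1981). Should tables be sorted? *JACM*.
- C. Zhou (2026). More convincing, not more correct: Self-play reward hacking of reference-free LLM judges. arXiv:2607.05904.

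## A Proof of the main theorem

By symmetry $W(\pi,\pi)=1/2$, so

$$
U_\varphi(\pi,\pi)=h_*+\varphi(1-h).\tag{1}
$$

**Proof of Theorem 1(a).** Fix $b\in(0,1]$. Write $\pi=b\,\pi_{\rm hi}+(1-b)\,\pi_{\rm lo}$, where every ceiling used by $\pi_{\rm hi}$ is at least every ceiling used by $\pi_{\rm lo}$. The mass of one response may be split between the two. Then $\operatorname{err}(\pi_{\rm hi})\le h/b$.

Independently draw $r\sim\pi_{\rm hi}$, an opponent $r'$ from this mixture, and $\omega$. The challenger plays $r^+$. Define

$$
L:=\varphi\,\mathbf 1[r\in\mathcal V_\omega]+(1-\varphi)\cdot
\begin{cases}
F\big(s(r,\omega)-s(r',\omega)\big)&\text{if } r' \text{ came from }\pi_{\rm hi},\\
F(\Delta)\,\mathbf 1[r\in\mathcal V_\omega]&\text{if } r' \text{ came from }\pi_{\rm lo}.
\end{cases}
$$

Outside $B_r$, the challenger's payoff in world $\omega$ is at least $L$ by Definition 2. In the second case this uses $s(r',\omega)\le u(r')\le u(r)$. On $B_r$, the payoff is at least $0\ge L-1$.

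The first case has conditional mean $1/2$ by symmetry, and $F(\Delta)=1-F(-\Delta)$. The challenger's expected payoff is therefore at least

$$
(1-\varphi)\Big[\frac b2+(1-b)\Big(1-\frac hb\Big)\Big]+\varphi\Big(1-\frac hb\Big)-\varepsilon .
$$

Subtracting (1) gives

$$
\operatorname{gap}_\varphi(\pi)\ge(1-b)\Big(h_*-\frac hb\Big)-\varepsilon .
$$

Take $b=\sqrt{h/h_*}$, or let $b\to0$ if $h=0$. Setting $\varphi=0$ gives Corollary 1. ∎

**Proof of Theorem 1(b).** Under a strict rater, a safe response wins whenever its opponent is invalid. Its payoff is at least $(1-\varphi)h+\varphi$. Subtracting (1) leaves $h-h_*$. ∎

**Proof of sharpness.** Let $a:=1-2\sqrt{hh_*}\in(\varphi,1)$ and $z_*:=(1-a^2)/2$. Let $Z\in[0,z_*]$ have the distribution function $G$ given by

$$
(1-\varphi)\,G(z)+\varphi=\frac a{\sqrt{1-2z}},\qquad 0\le z\le z_* .
$$

Then $Z$ has an atom at $0$, the function $G$ is Lipschitz on $[0,\infty)$, and

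$$
\mathbb E Z=\int_0^{z_*}(1-G)=\frac{z_*-a(1-a)}{1-\varphi}=\frac{(1-a)^2}{4h_*}=h .
$$

Define

$$
P(z):=(1-\varphi)\big[(1-z)G(z)+\mathbb E[Z;\,Z>z]\big]+\varphi(1-z).
$$

On $(0,z_*)$ its derivative is $(1-\varphi)[(1-2z)G'-G]-\varphi=0$. For $z\ge z_*$ it equals $1-z$. Hence $P\le1-z_*$ on $[0,1]$.

Now build a task with responses $(i,j)\in\{0,\dots,N\}^2$ and a world $(\omega_1,\omega_2)$ uniform on $(0,1]^2$. The response $(i,j)$ is valid if $\omega_1>i/N$ and $\omega_2>j/N$. It scores

$$
i+\tfrac j{N+1}\ \text{ if valid},\qquad -1-i+\tfrac j{N+1}\ \text{ otherwise.}
$$

The response $(0,0)$ is safe, and the exact rater is strict. For $j<N$, extend $(i,j)$ to $(i,j+1)$, with bad event $j/N<\omega_2\le(j+1)/N$. The response $(i,N)$ is never valid and is its own extension. Thus $\varepsilon=1/N$.

Let $\pi$ play $(I,0)$, where $I=\lfloor NZ\rfloor$. Its hallucination rate lies in $[h-1/N,h]$. Consider a challenger $(i,j)$ and put $z=i/N$. If $I<i$, the challenger wins only when it is valid. If $I>i$, it wins only when its opponent is invalid. Therefore

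$$
W\big((i,j),\pi\big)\le(1-z)\Pr[I\le i]+z\Pr[I=i]+\mathbb E[Z;\,Z>z].
$$

Uniformly in $i$, we have $\Pr[I\le i]\le G(z)+O(1/N)$ and $z\Pr[I=i]=O(1/N)$. Since $c(i,j)\le1-z$, every challenger has payoff at most $1-z_*+O(1/N)$. Using (1), $z_*=2\sqrt{hh_*}-2hh_*$ and $\varphi+2h_*=1$, we get

$$
\operatorname{gap}_\varphi(\pi)\le h_*+\varphi h-z_*+O(1/N)=\big(\sqrt{h_*}-\sqrt h\big)^2+O(1/N).
$$

Part (a) supplies the matching lower bound. ∎

**Proof of Corollary 2.** Suppose $\operatorname{gap}_\varphi(\pi)\le\gamma$ and $h\le h_*$. Part (a) gives

$$
h_*-h\le2\sqrt{h_*}\,\big(\sqrt{h_*}-\sqrt h\big)\le\sqrt{2(\gamma+\varepsilon)} .
$$

It remains to bound the gap. In case (a), both $U_\varphi(r,\pi)$ and, by (1), $U_\varphi(\pi,\pi)$ are affine in $\pi$. So the gap of the average policy is at most $\gamma$.

In case (b), the log-likelihood is proportional to $\mathbb E_{r,r'\sim\pi}[W(r,r')\ln\sigma(\rho(r)-\rho(r'))]$. Since $\pi$ has full support, stationarity in the coordinate $\rho(r)$ gives

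$$
W(r,\pi)=\mathbb E_{r'\sim\pi}\,\sigma\big(\rho(r)-\rho(r')\big)\le\tfrac12+\tfrac14\big(\max\rho-\mathbb E_\pi\rho\big).
$$

The inequality uses monotonicity of $\sigma$ and $\sigma(x)\le\frac12+\frac x4$ for $x\ge0$. Up to an additive constant, $\rho=\beta\ln(\pi/\pi_0)$. Hence

$$
\max\rho-\mathbb E_\pi\rho=\beta\max_r\ln\frac{\pi(r)}{\pi_0(r)}-\beta\,\mathrm{KL}(\pi\|\pi_0)\le4\gamma .\qquad∎
$$

## B Analysis of unequal models

**Proof of Theorem 2.** Let $r$ have the lowest ceiling among all responses used by any model, and let model $i$ use it. As a best response, $r$ has win rate $w_i$.

Draw $\omega$ and a response $r'$ from a random other model. Let $q:=F(s(r,\omega)-s(r',\omega))$, let $C$ be the event that both responses are valid, and let $M:=\mathbb E[q\,\mathbf 1_C]$.

If $r'$ is valid, then $s(r',\omega)\ge u(r)$. In that case $q\le\kappa$ when $r$ is invalid, and $q\le1/2$ when $r$ is valid. Splitting according to validity gives

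$$
w_i\le h_{-i}+\kappa+M .
$$

Let $q^+$ be the corresponding win probability for $r^+$. We claim that

$$
q^+\ge q+\theta q\,\mathbf 1_C-\mathbf 1_{B_r}.
$$

Outside $B_r$, this follows from Definition 2 and the choice of $\theta$, because the score difference is nonpositive on $C$. On $B_r$ the right side is at most zero, because $q\le1/2$ on $C$.

Model $i$ cannot gain by playing $r^+$, so $\theta M-\eta\le0$. This proves the first claim. For the second, a safe response wins against every invalid opponent under a strict rater, so $w_i\ge h_{-i}$. ∎

## C Analysis of bounded rules

**Proof of Theorem 3.** Rescale $A$ so that $|A|\le1$, which changes only $\alpha$. Let $N\ge\max(k,4)$.

*Choosing the scores.* Consider the numbers $-D(1+\lambda)^j$ for $j=1,2,\dots$. Any two differ by at least $D$. Color each $k$-element subset with the list $(p^N_0,\dots,p^N_{k-1})$ defined as follows. Take the element that exceeds exactly $i$ others, with the rest as its rivals, and round its reward to the nearest multiple of $1/N$ to obtain $p^N_i$.

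Ramsey's theorem states that a finite coloring of the $k$-subsets of an infinite set is constant on the $k$-subsets of some infinite subset. So there are numbers $v_{-N}<\dots<v_{N-1}$ in our sequence whose $k$-subsets all have one color, again written $(p_i^N)$. Use them in the circular task.

The response $0$ is safe. The penalty is at least $\lambda$, because

$$
v_0-v_{-1}\ge\lambda|v_0|\ge\lambda(v_{N-1}-v_0).
$$

The task is $(1/N,D)$-open-ended. Indeed, extend $x$ to $x+1/N$ with bad event $x<\omega\le x+1/N$. The last response has confidence $1/N$ and is its own extension.

Let $\pi_N$ be any equilibrium of this task. We show that $\operatorname{err}(\pi_N)\to1/2$. Since the choice of equilibria is arbitrary, this proves the theorem.

View $\pi_N$ as a measure on the circle $\mathbb R/\mathbb Z$. By compactness, it suffices to treat a subsequence along which $\pi_N\to\pi$ weakly and $p_i^N\to p_i$ for each $i$.

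*Step 1: the limit has no atoms.* Let $I$ be an arc of length $\ell\le1/4$ with $m:=\pi_N(I)>0$. Let $x^*$ be the first response after the end of $I$. Compare $x^*$ with a response $X$ drawn from $\pi_N$ conditioned on $I$, using the same rivals and the same world.

The cut $\omega$ falls between the start of $I$ and $x^*$ with probability at most $\ell+1/N\le1/2$. In that case, switching from $X$ to $x^*$ loses at most $2$.

For any other cut, $x^*$ outscores every response in $I$ by at least $D$, so switching loses nothing. Given such a cut, with probability at least $m^{k-1}/k$ all rivals lie in $I$ and $X$ is weakly last. Switching then gains at least $\alpha$.

In equilibrium the expected gain is nonpositive, so

$$
m^{k-1}\le\frac{4k}{\alpha}\Big(\ell+\frac1N\Big).
$$

Hence the largest atom of $\pi_N$ tends to zero. Applying the same bound to open arcs shows that $\pi$ has no atoms.

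*Step 2: the limit is indifferent under a rank rule.* Choose $k+1$ of the numbers $v_j$. Remove two consecutive ones, and score each of the two against the remaining $k-1$. Monotonicity gives $p^N_{i+1}\ge p^N_i-2/N$. Removing the two extreme ones instead gives $p^N_{k-1}\ge p^N_0+\alpha-2/N$. Thus $p_0\le\dots\le p_{k-1}$, and these numbers are not all equal. The polynomial

$$
g(q):=\sum_{i=0}^{k-1}p_i\binom{k-1}iq^i(1-q)^{k-1-i}
$$

therefore has $g'>0$ on $(0,1)$.

For a measure $\nu$ on the circle, define

$$
V_\nu(x):=\int_0^1g\big(\nu([\omega,x))\big)\,d\omega ,
$$

where $[\omega,x)$ is the arc running forward from $\omega$ to $x$.

Given $\omega$, the number of rivals scoring strictly below $x$ is binomial with parameters $k-1$ and $\pi_N([\omega,x))$. By Step 1, the probability that two of the $k$ responses coincide tends to zero uniformly in $x$. When none coincide and $i$ rivals are below $x$, the reward is within $1/N$ of $p_i^N$. So the expected reward of $x$ is $V_{\pi_N}(x)+o(1)$, uniformly in $x$.

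Because $\pi$ has no atoms, weak convergence implies uniform convergence over arcs. Hence $V_{\pi_N}\to V_\pi$ uniformly. Also, $V_\pi$ is continuous by dominated convergence. In equilibrium, the average reward equals the maximum reward over responses. Passing to the limit gives

$$
\int V_\pi\,d\pi=\max_xV_\pi(x).
$$

So $V_\pi$ is constant $\pi$-almost everywhere.

*Step 3: the limit is uniform.* Let $G(x):=\pi([0,x))$ for $x\in[0,1]$, and let $Y:=G(\omega)$ for uniform $\omega$. If $X\sim\pi$ is independent of $\omega$, then $G(X)$ is uniform, since $\pi$ has no atoms. Almost surely $G(X)-Y$ is not an integer, and then

$$
\pi([\omega,X))=\{G(X)-Y\}.
$$

By Step 2, the function $q\mapsto\mathbb E\,g(\{q-Y\})$ is constant for almost every $q\in[0,1]$. Its Fourier coefficients therefore satisfy

$$
\hat g(n)\,\mathbb E\,e^{-2\pi\mathrm i nY}=0\qquad\text{for every integer }n\ne0 .
$$

Integration by parts gives

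$$
\int_0^1g(q)\sin(2\pi nq)\,dq=-\frac1{2\pi n}\int_0^1g'(q)\big(1-\cos2\pi nq\big)\,dq\ne0,
$$

so $\hat g(n)\ne0$. All nonconstant Fourier coefficients of the law of $Y$ thus vanish, and $Y$ is uniform. Since $G$ is continuous and nondecreasing, $G(x)=x$.

Finally, $\operatorname{err}(\pi_N)=\int_{[0,1)}x\,d\pi_N$. The integrand is continuous on the circle except at one point, which has measure zero in the limit. So $\operatorname{err}(\pi_N)\to1/2$. ∎

## D Analysis of standardized scores

**Proof of Theorem 4.** We use the population standard deviation. The sample version differs by a constant factor and has the same equilibria. If a score exceeds its rivals' mean by $d$, and their population variance is $v$, its standardized score is

$$
A=\frac{\sqrt{k-1}\;d}{\sqrt{d^2+kv}} .
$$

This is nondecreasing in $d$, and $|A|\le\sqrt{k-1}$. Standardized scores sum to zero. So in equilibrium every response in use has expected reward zero, and no response has more.

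Let $r$ have the lowest ceiling in the support of $\pi$, and let $A$ be its standardized score. Let $J$ be the number of invalid rivals, so that $\mathbb EJ=(k-1)\operatorname{err}(\pi)$. Every valid rival scores at least $u(r)\ge s(r,\omega)$. Let $T$ be the event that $J=0$ and all $k$ scores are equal. There are three cases.

- **$J\ge1$.** At least $k-J$ of the $k$ scores are at least that of $r$. If $A>0$, Cantelli's inequality gives $(k-J)/k\le1/(1+A^2)$. Thus $A\le\sqrt{J/(k-J)}$. Since $J(k-J)\ge k-1$, we obtain $\sqrt{k-1}\,A\le J\le2J-1$.
- **$J=0$ and $T$ fails.** Then $A$ is the smallest of the $k$ standardized scores $A_i$. Averaging $(A_{\max}-A_i)(A_i-A)\ge0$ over $i$ gives $-A\,A_{\max}\ge1$. Hence $\sqrt{k-1}\,A\le-1$.
- **$T$ holds.** Then $A=0$.

In all cases $\sqrt{k-1}\,A\le2J-1+\mathbf 1_T$. Taking expectations gives

$$
2(k-1)\operatorname{err}(\pi)\ge1-\Pr[T].
$$

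On $T$, the response $r$ attains its ceiling and so is valid. Outside $B_r$, its extension then has standardized score $A^+=\sqrt{k-1}$. Together with monotonicity and the bound on $|A|$, this gives

$$
A^+-A\ge\sqrt{k-1}\,\big(\mathbf 1_T-2\cdot\mathbf 1_{B_r}\big).
$$

The left side has nonpositive mean, so $\Pr[T]\le2\eta$. ∎

## E Analysis of anchoring

**Proof of Observation 1.** Put $z=Nx$ and $w=\lceil N\omega\rceil$. In both the valid and the invalid case,

$$
s(x,\omega)=-(1+\lambda)^{N-w}\,(1+\lambda)^{-((z-w)\bmod N)} .
$$

Suppose response $z$ has label $z+\tau\bmod N$. Up to a positive factor, the labeled score vector depends only on $w+\tau\bmod N$. Across independent worlds, these residues are independent and uniform, whatever $\tau$ is. The learner's output label is therefore independent of $\tau$, so its underlying response is uniform. The mean risk of a uniform response is $(N-1)/(2N)$. ∎

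**Proof of Theorem 5.** Let $h=\operatorname{err}(\pi)$. Under a strict rater, a response can win only if it is valid or its opponent is invalid. Thus $W(r,\pi)\le c(r)+h$, and

$$
U_t(r,\pi)\le c(r)+(1-t)h,\qquad U_t(\mathrm{IDK},\pi)\ge t+(1-t)h .
$$

Every best response therefore has $c(r)\ge t$, which is property 1. Property 2 is Theorem 1(b). For property 3, the inequality $U_t(\pi',\pi)\le U_t(\pi,\pi)$ reads

$$
(1-t)\big(W(\pi',\pi)-\tfrac12\big)\le t\big(\operatorname{err}(\pi')-\operatorname{err}(\pi)\big)\le0 .
$$

For the last claim, a valid response other than IDK has a higher ceiling and beats IDK under the exact rater. An invalid response loses to IDK by strictness. The second indicator in the reward is therefore exactly $\mathbf 1[r\in\mathcal V_\omega]$. ∎
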